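# One Crossing Lemma Yields the Five Stages of Adam's Loss Spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai et al. (2026a) describe a loss spike of Adam as a sequence of five stages, and establish this description for a scalar quadratic without momentum. Their proof uses three separate contradiction arguments, the first of which needs a quantitative decay estimate and a lower bound on $\beta_2$. We replace all three with one lemma: the second moment cannot remain on either side of its stability threshold. The lemma follows from a midpoint identity and needs no rate estimates. We obtain the five-stage theorem, with its explicit bounds, for every $\beta_2\in(0,1)$. The only excluded trajectories are those that land exactly on the minimizer before the first spike. For these the original statement is false, and they come from at most countably many initial points.

## 1 Introduction

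The training loss of Adam (Kingma and Ba, 2015) can fall for a long time, jump abruptly, and then recover. This happens even for $L(\theta)=\frac12\theta^2$, whose curvature is constant. Bai et al. (2026a) attribute the jump to the lag of the second moment $v_t$ behind the squared gradient. Their main theorem (Thm. 5.1, detailed as Thm. D.2) divides the trajectory into five stages at times $t_0<t_1<\dots<t_5$.

Most of the work lies in showing that the stages end. For $t_2$, their proof shows that the initial descent brings $|\theta_t|$ below $\eta/2$. This step uses the hypothesis
$$
\frac1{\ln(1/\beta_2)}>\frac1{\ln(2|\theta_0|/\eta)}+\frac1{\ln 2},\tag{H}
$$
which appears in Thm. D.2 but not in Thm. 5.1. A blow-up argument then handles $t_3$, and an overshoot argument handles $t_4$. Later feedback results (Fong and Yang, 2026) show that the dynamics cannot stay a fixed distance to one side of the threshold. **A spike needs more than this, since one must also exclude a trajectory that approaches the threshold forever without crossing it.**

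In this work, we exclude such trajectories on both sides with the same argument. Near the threshold, a trajectory that never crossed would have to move away from the threshold while converging to it.

Our contributions are as follows.

(i) We prove a crossing lemma that makes every stage finite, independently of the decay estimates (see Sec. 4).

(ii) We deduce the five-stage theorem without (H), and identify exactly when its conclusion fails (see Sec. 5).

(iii) We show that, for all but countably many initial points, the spike recurs forever (see Sec. 5).

The proofs are in App. A and use no result from the cited literature.

## 2 Related Works

**Edge of Stability (EoS).** Cohen et al. (2022, 2025) observed and modeled the oscillation of preconditioned curvature around its stability threshold. Closest to our lemma is Thm. 3.2 of Fong and Yang (2026). It treats RMSProp on rank-one quadratics, with $\varepsilon>0$ and with the second moment updated before the step. Assuming that the iterates never reach a minimizer, it bounds the time that the normalized curvature $w_t$ can spend a fixed distance above or below $2$. Consequently $\liminf w_t\le2\le\limsup w_t$. **That statement leaves room for a one-sided approach to the threshold, and it does not order the stages.**

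**Convergence Analysis of Adam.** Constant-step RMSProp has a period-two orbit on the scalar quadratic (da Silva and Gazeau, 2020; Ma et al., 2022). Loh et al. (2026) establish trapping regions and period-two orbits for quadratics in any dimension. Bai et al. (2026b) prove local linear convergence of Adam on degenerate polynomials.

**Loss Spike Analysis.** Ma et al. (2022) documented how spikes and oscillations depend on the hyperparameters. The five stages, their stopping times, and the estimates in Stages 1–3 are due to Bai et al. (2026a). Two further ingredients have precedents in their treatment of Stage 4. One is passing to the limit of a monotone $|\theta_t|$. The other is an overshoot inequality at the single time $t_3$, of which our identity (4) is the exact form. The strategy of forcing a non-oscillating solution to converge to equilibrium is classical for difference equations (see Kocić and Ladas, 1993). **What we add is the use of this identity along the whole tail of the trajectory, where it settles both sides of the threshold together.**

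## 3 Adam on the Quadratic Loss

**Adam Algorithm.** We use the recursion in the theorem of Bai et al. (2026a). For $L(\theta)=\frac12\theta^2$, $\beta_1=0$, $\beta_2\in(0,1)$, $\eta>0$ and $v_0>0$, it reads
$$
\theta_{t+1}=\Big(1-\frac{\eta}{\sqrt{v_t}}\Big)\theta_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)\theta_t^2.\tag{1}
$$

**Stability Threshold.** Put $x_t=2|\theta_t|/\eta$, $r_t=2\sqrt{v_t}/\eta$ and $\mu_t=|1-\eta/\sqrt{v_t}|$. Then
$$
x_{t+1}=\mu_tx_t,\qquad \mu_t=|1-2/r_t|,\qquad r_{t+1}^2=\beta_2r_t^2+(1-\beta_2)x_t^2.\tag{2}
$$
The threshold $\sqrt{v_t}=\eta/2$ becomes $r_t=1$, and
$$
\mu_t<1\iff r_t>1,\qquad \mu_t>1\iff r_t<1.\tag{3}
$$

## 4 Threshold Crossing Analysis of Adam

**Midpoint Identity.** If $r_t\le2$, then $x_{t+1}=(2/r_t-1)x_t$, so $x_t/r_t$ is the midpoint of $x_t$ and $x_{t+1}$. Hence
$$
\frac{r_{t+1}^2}{r_t^2}=\beta_2+(1-\beta_2)\Big(\frac{x_t+x_{t+1}}2\Big)^2\qquad\text{whenever }r_t\le2.\tag{4}
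$$
In this range, two consecutive amplitudes above $1$ push $r_t$ up, and two below $1$ push it down.

**Lemma 4.1 (Threshold Crossing; see App. A.1 for proof).** *Let $m\ge0$.*

*(a) If $r_m>1$, then $r_t<1$ for some $t>m$.*

*(b) If $r_m<1$ and $x_m>0$, then $r_t>1$ for some $t>m$.*

**Lag of the Preconditioner.** Let $d_t=v_{t+1}-v_t$. Subtracting consecutive instances of (1) gives
$$
d_{t+1}=\beta_2d_t+(1-\beta_2)(\mu_t^2-1)\theta_t^2.\tag{5}
$$
By (3), a falling preconditioner keeps falling on the stable side, and a rising one keeps rising on the unstable side:
$$
r_t\ge1,\ d_t<0\ \Longrightarrow\ d_{t+1}<0,\qquad\quad r_t\le1,\ d_t>0\ \Longrightarrow\ d_{t+1}>0.\tag{6}
$$

## 5 Five-Stage Characterization for Every $\beta_2$

Assume $v_0=\theta_0^2$ and $|\theta_0|>\eta/2$. Following Bai et al. (2026a), define
$$
\tau=\frac{2\ln\big(|\theta_0|/\eta+\frac12\big)}{\ln(1/\beta_2)}>0,\qquad s=\max\Big\{\frac{\eta}{2|\theta_0|},\ \Big|1-\frac{\eta}{|\theta_0|}\Big|\Big\}\in(0,1).
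$$
Set $t_0=0$, $t_1=\lceil\tau\rceil$, $\delta=s^{t_1}|\theta_0|$, and
$$
\begin{aligned}
t_2&=\inf\{t>t_1:\sqrt{v_t}<\eta/2\},&\qquad t_3&=\inf\{t>t_2:v_{t+1}>v_t\},\\
t_4&=\inf\{t>t_3:\sqrt{v_t}>\eta/2\},& t_5&=\inf\{t>t_4:\sqrt{v_t}<\eta/2\}.
\end{aligned}
$$

**Theorem 5.1 (Five Stages; see App. A.2 for proof).** *For every $\beta_2\in(0,1)$, we have $t_0<t_1<t_2<\infty$, and the following hold.*

*(i) **Stable Loss Decrease.** We have $\mu_t\le s$, $|\theta_t|\le s^t|\theta_0|$ and $\beta_2^t\theta_0^2\le v_t\le\theta_0^2$ for $0\le t\le t_1$. In particular, $|\theta_{t_1}|\le\delta$.*

*(ii) **Preconditioner Decay.** On $[t_1,t_2]$, the sequence $v_t$ strictly decreases, and*
$$
v_t\le(v_k-\delta^2)\beta_2^{\,t-k}+\delta^2\qquad(t_1\le k\le t\le t_2).
$$

*If $\theta_{t_2}=0$, the loss never increases. Otherwise $t_2<t_3<t_4<t_5<\infty$, and the remaining stages follow.*

*(iii) **Spike Onset.** For $t_2\le t<t_3$, we have $v_{t+1}\le v_t$ and $\mu_{t+1}\ge\mu_t$, with equality possible only at the last step. Moreover, $|\theta_{t+1}|\ge q^{\,t+1-t_2}|\theta_{t_2}|$, where $q=\mu_{t_2}>1$.*

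*(iv) **Preconditioner Growth.** For $t_3\le t<t_4$, we have $v_{t+1}>v_t$ and $\mu_{t+1}<\mu_t$.*

*(v) **Loss Decrease.** For $t_4\le t<t_5$, we have $\mu_t<1$, so $|\theta_t|$ contracts. The only possible exception is a tie $\mu_t=1$ at $t=t_5-1>t_4$.*

**Remark 5.2 (The Degenerate Case).** The original statement omits the condition $\theta_{t_2}\ne0$ and is false without it. For example, $\theta_0=\eta$ and $\beta_2=0.9$ satisfy all its hypotheses, including (H), yet $\theta_t=0$ for every $t\ge1$. Theorem 5.1 shows that this condition is both necessary and sufficient for a spike. Fong and Yang (2026) make a similar nonvanishing assumption.

**Remark 5.3 (Correspondence with the Original Statement).** Three details of Thm. D.2 of Bai et al. (2026a) need comment.

- Their $t_1$ is the real number $\tau$. Rounding it up leaves the integers in each stage unchanged and can only reduce $\delta$.
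- Their bound in (ii) is our case $k=t_1+1$, on the range $t\ge t_1+1$ where their proof derives it. The case $k=t_1$ covers the whole stage.
- Their (v) prints $\eta/\sqrt{v_t}<1$, whereas their proof uses the threshold $2$. The latter is the correct constant, since $v_{t_5-1}\le v_{t_5}/\beta_2<\eta^2$ whenever $\beta_2\ge\frac14$. The tie in our (v) is the value $\sqrt{v_t}=\eta/2$, which their definition of $t_5$ also permits.

The next result is not needed for Theorem 5.1. It shows that the exceptions are rare and that the spike repeats.

**Proposition 5.4 (Recurrent Spikes; see App. A.3 for proof).** *Fix $\beta_2$ and $\eta$. For all but countably many $\theta_0$ with $|\theta_0|>\eta/2$, we have $\theta_t\ne0$ and $\mu_t\ne1$ for all $t$. For these initial points, stages (iii)–(v) repeat forever, and the loss exceeds $\eta^2/8$ in every repetition.*

## 6 Conclusion and Discussion

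The times $t_2$, $t_4$ and $t_5$ are successive crossings of one threshold, so one lemma produces all of them. The time $t_3$ needs no separate limiting argument, because $v_t$ must turn upward before it can cross back. The estimates of Stages 1 and 2 no longer enter the proof that a spike exists, which is why (H) can be dropped. The same lemma gives a finite return time $t_5$, which the original theorem did not assert.

**Limitations.** Like the original theorem, ours concerns the scalar recursion (1), without momentum, $\varepsilon$ or gradient noise. The crossing lemma gives no upper bound on the duration of a stage. We do not treat the separate result of Bai et al. (2026a) on decaying learning rates.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 4.1

Let $J=[1,\infty)$ in case (a) and $J=(0,1]$ in case (b). Suppose that $r_t\in J$ for all $t\ge m$.

**The trajectory converges to the threshold.** By (3), $(x_t)_{t\ge m}$ is nonincreasing in case (a) and nondecreasing in case (b). Let $\ell\in[0,\infty]$ be its limit. Then $r_t\to\ell$ as well, because
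$$
r_t^2=\beta_2^tr_0^2+(1-\beta_2)\sum_{k<t}\beta_2^{\,t-1-k}x_k^2
$$
is an average in which the weight of each fixed term tends to zero. For $t\ge m$ we therefore have $1\le\ell\le x_t$ in case (a), and $0<x_t\le\ell\le1$ in case (b). In both cases $x_t\in J$ and $0<\ell<\infty$. Passing to the limit in $x_{t+1}=\mu_tx_t$ gives $|1-2/\ell|=1$, so $\ell=1$.

**The trajectory moves away from the threshold.** Since $r_m\in J\setminus\{1\}$ and $x_t\in J$, the averaging in (2) keeps $r_t\ne1$ for all $t\ge m$. For large $t$ we have $r_t\le2$, so (4) gives $r_{t+1}^2/r_t^2\in J$. Multiplying a number in $J$ by a number in $J$ cannot bring it closer to $1$. Thus $|r_t^2-1|$ is positive and eventually nondecreasing, which contradicts $r_t\to1$. ∎

### A.2 Proof of Theorem 5.1

**Stage 1 (Stable loss decrease).** We have $v_1=v_0$, $v_{t+1}\ge\beta_2v_t$ and $t_1-1<\tau$. Hence $v_t\ge\beta_2^t\theta_0^2$ for all $t$, and
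$$
r_t\ge\beta_2^{\tau/2}x_0=\frac{2x_0}{x_0+1}>1\qquad(0\le t\le t_1).\tag{7}
$$
So $t_2$ is the first time with $r_t<1$, and it is finite by Lemma 4.1(a). Since $d_0=0$ and $\mu_0<1$, (5) gives $d_1<0$. Then (6) gives
$$
d_t<0\qquad(1\le t\le t_2).\tag{8}
$$
In particular, $v_t\le\theta_0^2$, that is, $r_t\le x_0$, for $t\le t_1$. Together with (7), this yields $-1/x_0\le1-2/r_t\le1-2/x_0$. Thus $\mu_t\le s$, and (i) follows.

**Stage 2 (Preconditioner decay).** Strict decrease is (8). By (3), $|\theta_t|$ is nonincreasing on $[0,t_2]$, so $|\theta_t|\le\delta$ on $[t_1,t_2]$. On that interval $v_{t+1}-\delta^2\le\beta_2(v_t-\delta^2)$, and iterating proves (ii).

If $\theta_{t_2}=0$, all later iterates vanish, so the loss never increases. Assume from now on that $\theta_{t_2}\ne0$.

**The remaining times.** By Lemma 4.1(b), there is a first $T>t_2$ with $r_T>1$. We have $d_{T-1}>0$, whereas $d_{t_2}<0$ by (8). Hence $t_2<t_3\le T-1$, and so $t_4=T$. Lemma 4.1(a) with $m=t_4$ gives $t_5<\infty$.

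**Stage 3 (Spike onset).** Since $d_{t_2}<0$, the definition of $t_3$ gives $d_t\le0$ on $[t_2,t_3)$. Therefore $\mu_t=2/r_t-1$ is nondecreasing on $[t_2,t_3]$ and at least $q>1$ there. This gives the growth bound. If $d_t=0$ in this stage, then $d_{t+1}>0$ by (5), so $t=t_3-1$.

**Stage 4 (Preconditioner growth).** We have $d_{t_3}>0$, and $r_t\le1$ on $[t_3,t_4)$. By (6), $d_t>0$ throughout this interval. So $\mu_t=2/r_t-1$ strictly decreases on it, and at the last step $\mu_{t_4}<1\le\mu_{t_4-1}$.

**Stage 5 (Loss decrease).** We have $r_{t_4}>1$, and $r_t\ge1$ on $[t_4,t_5)$. By (3), $\mu_t<1$ there unless $r_t=1$. At the first such $t$, we have $r_{t-1}>1$ and $d_{t-1}<0$. Then (6) gives $r_{t+1}<1$, so $t=t_5-1$. ∎

### A.3 Proof of Proposition 5.4

By symmetry, take $\theta_0>0$. Since $v_t\ge\beta_2^t\theta_0^2>0$, induction in (1) shows that $\theta_t$ and $v_t$ are real-analytic functions of $\theta_0\in(0,\infty)$. The same bound shows that $v_t$ is not a constant function, so its level sets are discrete. Hence only countably many $\theta_0$ satisfy $v_t\in\{\eta^2,\eta^2/4\}$ for some $t$. For every other $\theta_0$, we have $\mu_t\notin\{0,1\}$, and thus $\theta_t\ne0$, for all $t$.

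The proof of (iii)–(v) used only that $r_t<1$, $x_t>0$ and $d_t<0$ at $t=t_2$. These three facts also hold at $t=t_5$; the last follows from (6), because $r_{t_5-1}\ge1>r_{t_5}$. So the stages repeat by induction. Finally, $r_{t_4-1}\le1<r_{t_4}$ and (2) force $x_{t_4-1}>1$, which means $L(\theta_{t_4-1})>\eta^2/8$. The same holds at every later upward crossing. ∎
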